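\documentclass[]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{xdef}{Definition}
\newtheorem*{xrem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[On the linearization of the parabolic equation]{On the linearization of the parabolic equation for portfolio problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power utility maximization, exponential indifference pricing and quadratic hedging in a stochastic factor model lead to one semilinear parabolic equation. For special correlations a power transform solves it by a single Feynman--Kac expectation. We determine how many nested expectations are needed in general. We treat the equation without consumption, in the worst case over smooth models whose dimension, horizon, coefficients and inverse ellipticity constant are bounded by $N$. Arbitrary formulas are allowed, provided that each path reads polynomially many values and each expectation is used with inverse polynomial relative accuracy. The answer depends only on the set of admissible eigenvalues of the quadratic Hamiltonian relative to the diffusion matrix. One expectation suffices if this set is a point. Order $\log N$ levels are necessary and sufficient if it has several points, all positive or all negative. In every other case the number of levels is a power of $N$. The lower bounds are unconditional and rest on a new switching lemma.
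\end{abstract}

\maketitle

\section{Introduction}

Many portfolio problems in a stochastic factor model reduce to the equation
\begin{equation}\label{intro}
G_t+\frac12\Tr(\Sigma D_x^2G)+\frac{1}{2G}D_x^*G\,A\,D_xG+b^*D_xG+\theta(1-k)G^k+hG=0 .
\end{equation}
Zawisza \cite{Zawisza} brought them together in this form. He proved that, for Lipschitz data, there is a classical solution with a bounded gradient when the matrix $M=\Sigma+A$ is uniformly positive definite. This is his condition \textit{(A3')}.

Suppose that there is no consumption, i.e.\ $\theta=0$. If $M=m\Sigma$ for a constant $m\neq0$, then $G^m$ solves a linear equation and is given by one Feynman--Kac expectation. This is the power transform of Zariphopoulou \cite{Zariphopoulou}; for several factors see Avanesyan et al.\ \cite{ASS}. The transform fails when the correlation is stochastic, and also when different factors can be hedged to different degrees (Pham \cite[Remark 3.1]{Pham}). This failure is the starting point of \cite{Zawisza}. It leaves open whether a more elaborate linearization exists. One might add variables, use several copies of the factor, or feed the solution of one linear equation into the coefficients of another.

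Several substitutes are known. Frei and Schweizer \cite{Frei} keep the form of the power transform under stochastic correlation, but their exponent is implicit. Splitting methods, such as that of Nadtochiy and Zariphopoulou \cite{Nadtochiy}, nest new expectations at every time step. The branching representation of Henry-Labord\`ere et al.\ \cite{HOTTW} is a single expectation, but it requires a short horizon or a small nonlinearity. Nonlinear Monte Carlo methods \cite{HJK}, \cite{Tractability} overcome the curse of dimensionality for classes of gradient dependent equations on a fixed horizon. We know of no earlier result that bounds from below the nesting needed by all such representations.

We prove such bounds, together with upper bounds of the same order. Let $\Lambda$ be a compact set in which the eigenvalues of $\Sigma^{-1}M$ are allowed to lie. Let $N$ bound the dimension, the horizon, four derivatives of the coefficients and the inverse ellipticity constant. We consider all formulas built from nested expectations in which a path reads $N^{O(1)}$ values and an expectation is known up to a relative error $N^{-O(1)}$. The precise definition is in Section 2. For $\theta=0$, and in the worst case over the coefficients, the results are the following.
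\begin{enumerate}
\item A bounded number of levels suffices if and only if $\Lambda$ is a single point. In this sense the power transform (the logarithm, if $\Lambda=\{0\}$) is the only linearization.
\item If $\Lambda$ has at least two points and lies in $(0,\infty)$ or in $(-\infty,0)$, the optimal number of levels is of order $\log N$. This is the case for power utility with unrestricted correlations, at every risk aversion other than the logarithmic one.
\item In all remaining cases the optimal number of levels lies between two positive powers of $N$. This covers exponential utility when perfect correlation is allowed, and quadratic hedging when the squared correlations range over an interval containing $1/2$. Thus condition \textit{(A3')}, together with its image under $G\mapsto1/G$, marks the boundary between logarithmic and polynomial nesting.
\item The same classification holds for $D_xG/G$, which determines the optimal portfolio.
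\item The lower bounds hold already for Gaussian factors, constant $\Sigma$ and $A$, and Lipschitz constants at most one, so that only the dimension and the horizon grow.
\end{enumerate}
We count levels of nesting and not the cost of evaluating one expectation, which may itself be large. The lower bounds use growing dimension. The upper bounds are not proved for $\theta>0$.

The logarithmic upper bound is an instance of mirror descent under relative smoothness and relative strong convexity, as in Lu et al.\ \cite{Lu}. The main difficulty is the matching lower bound. Its outline comes from circuit complexity: we replace expectations by tests in the manner of Stockmeyer \cite{Stockmeyer}, and remove one level at a time by random projections, following H{\aa}stad \cite{Hastad} and Rossman et al.\ \cite{RST}. The examples for the third case are in the spirit of Aiello et al.\ \cite{AGH}. When $M$ is definite those examples do not separate values, because every source of noise can then be steered at a comparable price. We use instead random trees that differ only in whether a label anticipates the next coin. To handle them we prove a switching lemma (Lemma \ref{switch}) whose only structural hypothesis is a one-sided comparison of two measures.

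In Section 2 we introduce the equation and the class of formulas, and show that the equation is equivalent to a recursion on a tree. Section 3 contains the probabilistic estimates. The classification (Theorem \ref{main}) is proved in Section 4. The last section treats the optimal portfolio, constant coefficients and computational hardness.

\section{The equation}

We study \eqref{intro} with $\theta=0$ on $\R^n\times[0,T)$, with $G(x,T)=\beta(x)>0$. The coefficients may depend on $(x,t)$, and $^*$ denotes transposition. The function $u=\log G$ satisfies
\begin{equation}\label{eq}
u_t+\frac12\Tr(\Sigma D_x^2u)+\frac12D_x^*u\,M\,D_xu+b^*D_xu+h=0,\qquad u(\cdot,T)=\log\beta .
\end{equation}
Fix a nonempty compact set $\Lambda\subset\R$. For $N\geq2$ let $\mathcal P_N(\Lambda)$ be the class of equations satisfying the following conditions.

\smallskip
\textit{B1)} We have $n,T\leq N$. The entries of $\Sigma$, $M$, $b$, $h$, $\log\beta$ are smooth with all derivatives bounded. These entries, and their partial derivatives of order at most four, are bounded by $N$.

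\textit{B2)} The matrices $\Sigma$ and $M$ are symmetric and $\Sigma\geq N^{-1}\Id$.

\textit{B3)} At every point the eigenvalues of $\Sigma^{-1}M$ belong to $\Lambda$.
\smallskip

Under these conditions \eqref{eq} has a unique solution that is bounded together with all its derivatives, by \cite[Theorem V.8.1]{LSU} and the Schauder estimates. The substitution $u\mapsto-u$ maps $\mathcal P_N(\Lambda)$ onto $\mathcal P_N(-\Lambda)$. The symbol $\Pi$ denotes a power $N^C$, where $C$ depends only on $\Lambda$ and may change from line to line.

To interpret $\Lambda$, let the noise in the factor be $a_1dW^1+a_2dW^2$, where only $W^1$ is traded. Then $\Sigma=a_1a_1^*+a_2a_2^*$, and the eigenvalues $\rho_i^2\in[0,1]$ of $\Sigma^{-1}a_1a_1^*$ are the squared correlations between factors and assets. In the problems below $A=\zeta a_1a_1^*$, so the eigenvalues of $\Sigma^{-1}M$ are $1+\zeta\rho_i^2$:
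\begin{enumerate}
\item $\zeta=\gamma/(1-\gamma)>-1$ for the utility $x^\gamma/\gamma$, $\gamma<1$, $\gamma\neq0$;
\item $\zeta=-1$ for exponential utility and the minimal entropy measure;
\item $\zeta=-2$ for quadratic hedging and the variance optimal measure.
\end{enumerate}

\begin{xdef}
Fix an integer $q\geq2$, called the \emph{width}.

A \emph{term of depth $0$} is a point $(x,t)$. Its value is the list of all coefficients and their derivatives at that point.

A \emph{term of depth $j\geq1$} is a rule which, given $\omega\in\{0,1\}^q$, reads the values of at most $q$ terms of smaller depth and returns a number $F(\omega)\in[e^{-q},e^q]$. Each term to be read may be chosen using $\omega$ and the values already read. The value of the term is the mean $\E F$ over uniform $\omega$, multiplied by an error factor from $[e^{-1/q},e^{1/q}]$.

A \emph{scheme of depth $d$} is a rule which reads in the same way at most $q$ terms of depth at most $d$ and returns a number. It may depend on $n,T,N,\Lambda$. It has \emph{error} $\varepsilon$ on a class of equations if its output is within $\varepsilon$ of $\log G(0,0)$ for every equation in the class and every assignment of error factors to the terms.
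\end{xdef}

A term of depth one models the discretized Feynman--Kac formula of any linear equation built from the data, in any number of variables. A term of depth two may use solutions of such equations, and their difference quotients, as coefficients. The rules need not be continuous or computable, and an expectation is available with small relative error even if it is carried by rare paths. Some limit on accuracy is unavoidable, because one exact expectation can store $2^q$ bits of data in its digits. A scheme of width $q$ is also a scheme of any larger width.

We now pass to a discrete problem. Put
\[
\mathcal M_m(y_0,y_1)=\frac1m\log\frac{e^{my_0}+e^{my_1}}2,\qquad \mathcal M_0(y_0,y_1)=\frac{y_0+y_1}2 .
\]
This mean is nondecreasing in $m,y_0,y_1$ and commutes with adding constants, so it does not increase distances in the maximum norm. A \emph{tree problem} of height $\ell$ consists of a payoff $f:\{0,1\}^\ell\to\R$ and an exponent $m(v)$ for each binary word $v$ of length less than $\ell$. We set $V(v)=f(v)$ at the leaves and $V(v)=\mathcal M_{m(v)}(V(v0),V(v1))$ elsewhere. The \emph{value} $V$ is the number attached to the empty word.

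The gradient bound in \cite{Zawisza} comes from Gronwall's inequality and is exponential in the data. We need a polynomial one, valid for any sign of $M$.

\begin{lem}\label{apriori}
For every equation in $\mathcal P_N(\Lambda)$ we have $|u|\leq2N^2$, and $D_x^ju$ $(j\leq4)$, $u_t$, $D_xu_t$, $u_{tt}$ are bounded by $\Pi$.
\end{lem}

\begin{proof}
The first bound is the maximum principle. For the gradient we use the method of Ishii and Lions \cite{IL}. Let $\varphi(r)=8N^2\arctan(r/r_0)$ with $0<r_0\leq1$. Then $\varphi(r_0)>4N^2$, and on $[0,r_0]$
\[
\varphi'\geq 4N^2,\qquad \varphi''=-\frac{r(\varphi')^2}{4N^2r_0}.
\]
Suppose that $u(x,t)-u(y,t)-\varphi(|x-y|)$ is positive somewhere. Subtract $\varepsilon\sqrt{1+|x|^2}$, with $\varepsilon$ small, and take a maximum point. There $t<T$ and $r=|x-y|<r_0$, and $r$ stays away from zero as $\varepsilon\to0$. With $e=(x-y)/r$ we have $u_t(x,t)\leq u_t(y,t)$, both gradients equal $\varphi'e+O(\varepsilon)$, and
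\[
\xi^*D_x^2u(x,t)\xi-\bar\xi^*D_x^2u(y,t)\bar\xi\leq(\xi-\bar\xi)^*\Big[\varphi''ee^*+\frac{\varphi'}r(\Id-ee^*)\Big](\xi-\bar\xi)+O(\varepsilon)|\xi|^2 .
\]
Apply this with $\xi=-\bar\xi=e/\sqrt{2N}$, and with the corresponding columns of $(\Sigma-ee^*/(2N))^{1/2}$ at $x$ and at $y$. This square root is $\Pi$-Lipschitz. Subtracting the equations at the two points, we get
\[
0\leq \varphi''/N+\Pi r(\varphi')^2+O(\varepsilon),
\]
with $\Pi$ independent of $r_0$. This is impossible when $r_0$ is a sufficiently small power of $1/N$. Hence $|D_xu|\leq\varphi'(0)\leq\Pi$.

Next let $v$ be smooth with bounded derivatives, and put $\phi=-v_t-\frac12\Tr(\Sigma D_x^2v)$. Represent $v(\cdot,t)$ by the diffusion $dX=\Sigma^{1/2}dW$ on $[t,(t+\tau)\wedge T]$. For $\tau\leq1/\Pi$ the derivative of its flow in any unit direction has second moment at most $2$. The Bismut--Elworthy--Li formula \cite{EL} then gives, in supremum norms,
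\[
\|D_xv\|\leq\Pi\big(\|D_xv(\cdot,T)\|+\tau^{-1/2}\|v\|+\tau^{1/2}\|\phi\|\big).
\]
Take for $v$ the spatial derivatives of $u$ of order $j=1,2,3$, in turn. Differentiating \eqref{eq} and using the bounds already obtained, we have $\|\phi\|\leq\Pi(1+\|D_x^{j+1}u\|)$. When $\tau$ is a sufficiently small power of $1/N$, the last term is absorbed by the left side, and $\|D_x^{j+1}u\|\leq\Pi$. The time derivatives are read off from the equation.
\end{proof}

\begin{prop}\label{totree}
Every equation in $\mathcal P_N(\Lambda)$ has an associated tree problem of height at most $\Pi$, with exponents in $\Lambda$ and $|f|\leq2N^2$, such that $|V-u(0,0)|\leq1/(2N)$. The payoff and the exponents along a branch are found by reading the coefficients at no more than $\Pi$ points.
\end{prop}

\begin{proof}
Divide $[0,T]$ into steps of length $\delta$. At a point $(x,t)$ choose vectors $\xi_i$ and numbers $m_i\in\Lambda$ with $\sum_{i=1}^n\xi_i\xi_i^*=\Sigma$ and $\sum_{i=1}^n m_i\xi_i\xi_i^*=M$. The next $n$ levels of the tree have exponents $m_1,\dots,m_n$, select signs $\varepsilon_1,\dots,\varepsilon_n$, and lead to $x'=x+b\delta+\sqrt\delta\sum\varepsilon_i\xi_i$. We start from $(0,0)$. The payoff is $\log\beta$ at the last point plus the sum of $h\delta$ over the steps.

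By Lemma \ref{apriori}, up to an error $\Pi\delta^{3/2}$,
\[
u(x',t+\delta)=u+\sqrt\delta\sum_i\varepsilon_i\xi_i^*D_xu+\delta\Big(u_t+b^*D_xu+\frac12\sum_{i,j}\varepsilon_i\varepsilon_j\xi_i^*D_x^2u\,\xi_j\Big).
\]
Since $\mathcal M_m(c+y,c-y)=c+my^2/2+O(|y|^3)$, the mean over $\varepsilon_i$ averages this expression and adds $\frac12\delta m_i(\xi_i^*D_xu)^2$, again up to $\Pi\delta^{3/2}$. By \eqref{eq}, the $n$ means give $u(x,t)-h\delta$ up to $\Pi\delta^{3/2}$. The errors add over the steps, so $|V-u(0,0)|\leq\Pi\sqrt\delta$.
\end{proof}

\begin{prop}\label{toeq}
Consider a tree problem of height $n$, with exponent $m_i\in\Lambda$ at all nodes of the $i$-th level and with $-R\leq f\leq0$, where $R\geq1$. There is an equation in $\mathcal P_N(\Lambda)$, with $N$ polynomial in $nR$, such that $|u(0,0)-V|\leq1/2$. Near any given point its coefficients depend on $f$ only through the payoff at one leaf.
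\end{prop}

\begin{proof}
Fix a smooth $\chi\geq0$ supported in $(0,1)$ with integral $1$. Fix a smooth even $\psi:\R\to[0,1]$ which vanishes near $0$ and equals $1$ outside $(-1,1)$. Let $\varrho=1/(8nR)$. Put $c_i=-R$ if $m_i\geq0$ and $c_i=0$ otherwise, and define
\[
g_n(x)=f(1_{x_1>0},\dots,1_{x_n>0}),\qquad g_{i-1}=\psi(x_i/\varrho)g_i+(1-\psi(x_i/\varrho))c_i .
\]
The function $g=g_0$ is smooth, its derivatives of order at most four are polynomially bounded, and locally it involves at most one leaf. Take $T=n+1$, $b=0$, $\beta\equiv1$ and
\begin{equation}\label{hard}
\Sigma=\diag\big(\eta+\chi(t-i+1)\big),\qquad M=\diag(m_i)\Sigma,\qquad h=\chi(t-n)g(x).
\end{equation}

For $\eta=0$ one coordinate moves at a time, and the power transform on each interval $[i-1,i]$ gives a classical solution $u^0$. We have $u^0(0,0)=\mathcal N_1\cdots\mathcal N_ng$, where $\mathcal N_iv=m_i^{-1}\log\E e^{m_iv}$ (or $\E v$ if $m_i=0$) and the expectation is over a standard normal $x_i$.

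The function $V_i=\mathcal N_{i+1}\cdots\mathcal N_ng_i$ depends only on the signs of $x_1,\dots,x_i$. The function $\tilde V_i=\mathcal N_{i+1}\cdots\mathcal N_ng_{i-1}$ equals $V_i$ when $|x_i|\geq\varrho$. It always satisfies $|\tilde V_i-V_i|\leq R$ and $m_i(\tilde V_i-V_i)\leq0$. The event $|x_i|<\varrho$ has probability at most $\varrho$ and is independent of the sign of $x_i$, so
\[
1-\varrho\min(1,|m_i|R)\leq\E e^{m_i\tilde V_i}\big/\,\E e^{m_iV_i}\leq1 .
\]
Therefore $V_{i-1}=\mathcal N_i\tilde V_i$ is within $2\varrho R$ of $\mathcal N_iV_i$, which is also clear for $m_i=0$. As $\mathcal N_iV_i$ is the mean $\mathcal M_{m_i}$ over the sign of $x_i$, we get $|u^0(0,0)-V|\leq1/4$.

Under an exponential mean the first derivative is averaged with respect to a tilted measure. The second derivative is averaged and receives $m_i$ times the variance of the first. Hence
\[
|\partial_ju^0|\leq\|\partial_jg\|,\qquad|\partial_j^2u^0|\leq\|\partial_j^2g\|+n\max_i|m_i|\,\|\partial_jg\|^2 .
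\]
Thus $u^0$ solves the equation with $\eta>0$ up to $\eta$ times a polynomial in $nR$. For a polynomially small $\eta$, the comparison principle gives $|u-u^0|\leq1/4$.
\end{proof}

\begin{xrem}
In \eqref{hard} the function $h$ can be produced by an interest rate. One can equally take $T=n$, $h=0$ and $\beta=e^g$, which corresponds to a claim. One can also take $M=\Sigma^{1/2}\tilde M(t)\Sigma^{1/2}$, where $\tilde M$ is symmetric with spectrum in $\Lambda$, has polynomially bounded derivatives, and $\tilde M_{ii}(t)=m_i$ whenever $\chi(t-i+1)>0$. This changes the entries of $M$ by $O(\sqrt\eta)$ only. The choice $\tilde M=\Id+\zeta\rho^2e(t)e(t)^*$, with a rotating unit vector $e(t)$, realizes the exponents $1$ and $1+\zeta\rho^2$ with a single risky asset.
\end{xrem}

\section{Stochastic estimates}

We begin with the estimate behind the upper bound. For a probability measure $\nu$ with full support on $\{0,1\}^\ell$, write $\nu_j=\nu(\omega_j\,|\,\omega_1\dots\omega_{j-1})$. Write also $m_j=m(\omega_1\dots\omega_{j-1})$, and let $\mathcal H$ denote relative entropy.

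\begin{prop}\label{iteration}
Suppose that the exponents of a tree problem lie in $[m_-,m_+]\subset(0,\infty)$, and let $\vartheta=1-m_-/m_+$. Put
\[
F^\nu=e^{m_-f}\prod_{j=1}^\ell(2\nu_j)^{1-m_-/m_j},
\]
and let $\nu'$ be the probability measure proportional to $F^\nu$. There is a probability measure $\hat\nu$ such that for every $\nu$ we have $\log\E F^\nu\leq m_-V$ and
\[
\mathcal H(\hat\nu|\nu')+\big(m_-V-\log\E F^\nu\big)\leq\vartheta\,\mathcal H(\hat\nu|\nu).
\]
\end{prop}

\begin{proof}
Define $2\hat\nu_j=\exp\big(m_j[V(\omega_1\dots\omega_j)-V(\omega_1\dots\omega_{j-1})]\big)$. By the recursion for $V$ these are transition probabilities. With $\vartheta_j=1-m_-/m_j\in[0,\vartheta]$, telescoping gives
\[
F^\nu=e^{m_-V}\prod_j(2\hat\nu_j)^{1-\vartheta_j}(2\nu_j)^{\vartheta_j}.
\]
Since $\vartheta_j$ does not depend on $\omega_j,\dots,\omega_\ell$, the inequality of arithmetic and geometric means yields $\E F^\nu\leq e^{m_-V}$. The left side of the second claim equals $\E_{\hat\nu}\sum_j\vartheta_j\log(\hat\nu_j/\nu_j)$. The conditional mean of each logarithm is nonnegative, so the claim follows from the chain rule for entropy.
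\end{proof}

The rest of the section prepares the lower bounds. A \emph{$w$-event} in $\{0,1\}^{\mathcal I}$ is a union of cylinders, each fixing at most $w$ coordinates. A \emph{code} is a pair $(P_0,P_1)$ of probability measures on $\{0,1\}^{\mathcal I}$, with $\mathcal I$ finite. It replaces a bit $z$ by a random array with law $P_z$. The code is \emph{$(w,\Gamma)$-hidden} if
\[
P_1(\phi)\leq\Gamma P_0(\phi)\quad\text{for every $w$-event }\phi .
\]
We use two operations. The \emph{$s$-dilution} $(\bar P_0,\bar P_1)$ consists of $2^s$ independent arrays. Under $\bar P_0$ all of them have law $P_0$. Under $\bar P_1$ one of them, chosen uniformly, has law $P_1$ instead. The \emph{composition} of $(P_0,P_1)$ with $(Q_0,Q_1)$ applies the first code and then applies the second one independently to each resulting bit.

\begin{lem}\label{operations}
Let $(P_0,P_1)$ be a $(w,\Gamma)$-hidden code on $\{0,1\}^{\mathcal I}$.
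\begin{enumerate}[(a)]
\item For every $w$-event $\phi$ we have $(1-w2^{-s})\bar P_0(\phi)\leq\bar P_1(\phi)\leq(1+\Gamma w2^{-s})\bar P_0(\phi)$.
\item If both $(Q_0,Q_1)$ and $(Q_1,Q_0)$ are $(w',1+\varepsilon)$-hidden, then the composition of $(P_0,P_1)$ with $(Q_0,Q_1)$ is $\big(ww',\,\Gamma(4w')^w(1+\varepsilon)^{2|\mathcal I|}\big)$-hidden.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\phi_j$ be the union of those cylinders of $\phi$ which do not read the $j$-th array. Suppose that this array is the chosen one. Conditioning on the others, we see that the probability of $\phi$ lies between $\bar P_0(\phi_j)$ and $\bar P_0(\phi_j)+\Gamma\bar P_0(\phi\setminus\phi_j)$. A point of $\phi$ lies outside $\phi_j$ for at most $w$ indices $j$. It remains to average over $j$.

(b) Let $\phi$ be a $ww'$-event. Call an inner array heavy for a cylinder if the cylinder reads more than $w'$ of its coordinates. A cylinder has at most $w$ heavy arrays. Mark each inner array independently with probability $1/(2w')$. Let $\phi'\subset\phi$ be the union of the cylinders for which, among the arrays they read, exactly the heavy ones are marked. A cylinder is kept with probability at least $(2w')^{-w}(1-1/(2w'))^{ww'}\geq(4w')^{-w}$. It therefore suffices to compare the two probabilities of $\phi'$, for a fixed marking, with the constant $\Gamma(1+\varepsilon)^{2|\mathcal I|}$.

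In each unmarked array $\phi'$ is a $w'$-event. We may thus give all unmarked arrays the law $Q_0$, one by one, losing a factor $(1+\varepsilon)^{|\mathcal I|}$. Now sample in advance both versions of each marked array, as well as the unmarked arrays. Then $\phi'$ becomes a $w$-event in the outer array, and we may replace $P_1$ by $P_0$, losing a factor $\Gamma$. Finally we restore the laws of the unmarked arrays, losing $(1+\varepsilon)^{|\mathcal I|}$ again.
\end{proof}

Fix exponents $m_-<m_+$ with $m_+>0$. Let $K$ be a large integer, $w=\lfloor K^{1/4}\rfloor$ and $R=K^3$. We construct a random tree problem that encodes one bit by a composition of $D$ \emph{layers}. The $i$-th layer is the $s_i$-dilution of a \emph{basic code} on $\{0,1\}^{\mathcal I_i}$, where $\mathcal I_i$ is the set of binary words of a certain length. In the tree, a layer consists of $s_i$ levels with exponent $m_+$, which select an array, followed by the levels which select an element of $\mathcal I_i$. The bits produced by the last layer correspond to the leaves. The payoff is $0$ at a one and $-R$ at a zero.

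\medskip
{\bf Case 1} $m_->0$.

Put $\kappa=m_+/m_-$, and define $\alpha\in(0,\frac12)$ by $2^{-2\alpha}=(1+2^{1-\kappa})/2$. Fix an integer $C_0\geq7/\alpha$ and set
\[
D=\lfloor\log K/\log C_0\rfloor,\qquad K_i=C_0^{i-1}K,\qquad s_i=\lfloor\alpha K_i\rfloor .
\]
Thus $K_{D+1}\leq K^2$. The set $\mathcal I_i$ consists of the words $y_1r_1\dots y_{K_i}r_{K_i}$. The levels $y_j$ have exponent $m_+$, and the levels $r_j$ have exponent $m_-$.

A \emph{labelling} $\lambda$ assigns a bit to each nonempty binary word of length at most $K_i$. It determines the array which is the indicator of
\[
S_\lambda=\{y_1r_1\dots y_{K_i}r_{K_i}:\ y_j=\lambda(r_1\dots r_j)\text{ for all }j\}.
\]
Under $P_0$ the labels are independent fair bits. Under $P_1$ the siblings $v0$ and $v1$ share one fair bit, independently for different $v$. So under $P_1$ the label $y_j$ does not anticipate $r_j$. In both cases $|S_\lambda|=2^{K_i}$.

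\begin{lem}\label{basic}
This code is $(w,(2K_i+2)^w)$-hidden.
\end{lem}

\begin{proof}
We use a second moment argument of the kind familiar from percolation on trees \cite{Lyons}. A \emph{pattern} $\pi$ is a union of at most $w$ branches of the tree of words $r$, together with labels on its $|\pi|$ nonempty words. Let $\phi$ be a $w$-event with $P_1(\phi)>0$. A coordinate of the array is determined by the labels on one branch. Hence every labelling for which $\phi$ occurs contains a pattern which forces $\phi$. Select one, and let $\nu$ be its law under $P_1(\cdot\,|\,\phi)$. The variable
\[
X(\lambda)=\sum_\pi\nu(\pi)2^{|\pi|}1_{\{\lambda\text{ extends }\pi\}}
\]
vanishes outside $\phi$ and has mean $1$ under $P_0$. Its second moment is the sum of $\nu(\pi)\nu(\pi')2^{|\pi\cap\pi'|}$ over compatible pairs.

For a fixed $\pi$, the intersection $\pi''=\pi\cap\pi'$ is determined by how far it extends along each branch of $\pi$. So there are at most $(K_i+1)^w$ possibilities. Each contains fewer than $w$ pairs of siblings, whence
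\[
\nu(\pi'\supset\pi'')\leq P_1(\lambda\text{ extends }\pi'')/P_1(\phi)\leq2^{w-|\pi''|}/P_1(\phi).
\]
The second moment is thus at most $(2K_i+2)^w/P_1(\phi)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

{\bf Case 2} $m_-\leq0$.

Take $D=w$ and $s_i=K$. Choose $\mathcal I_i$ with $K^3\leq|\mathcal I_i|<2K^3$, and give its levels the exponent $m_-$. Under $P_1$ all bits are ones. Under $P_0$ they are independent and equal to one with probability $1/K$. This code is $(w,K^w)$-hidden, since a $w$-event of positive $P_1$-measure contains a cylinder which prescribes only ones.

\medskip
In both cases the height of the tree is at most $K^3$.

\begin{prop}\label{layers}
In both cases the following holds as $K\to\infty$.
\begin{enumerate}[(a)]
\item There is a number $\tau$ such that $V\geq\tau$ if the encoded bit is $1$, and $V\leq\tau-10$ with probability $1-o(1)$ if it is $0$.
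\item The composition of the layers $i,\dots,i+j-1$ is the $s_i$-dilution of a $(w^j,2^{s_i/10})$-hidden code. Moreover $w^D\leq2^{s_i/10}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) In Case 1 we write $e^{m_-V}=\|e^{m_-f}\|$, where $\|\cdot\|$ takes the arithmetic mean at levels with exponent $m_-$ and the mean of order $\kappa$ at the other levels. This is a monotone norm with $\|1\|=1$. We use the same symbol for any block of consecutive levels.

Consider one pair of levels $y_j,r_j$ in the basic code, and let $n_0,n_1$ be the norms of the two continuations within $S_\lambda$. The $\kappa$-th power of the resulting norm is $\frac12(\frac{n_0+n_1}2)^\kappa$ if the two sibling labels agree, and $2^{-\kappa}\frac{n_0^\kappa+n_1^\kappa}2$ if they differ. By induction and convexity,
\begin{equation}\label{norms}
\|1_{S_\lambda}\|^\kappa=2^{-K_i}\ \text{ under }P_1,\qquad \E\|1_{S_\lambda}\|^\kappa\leq2^{-(1+2\alpha)K_i}\ \text{ under }P_0 .
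\end{equation}

Let $X_{i,z}$ be the norm obtained by encoding the bit $z$ with the layers $i,\dots,D$, and let $\tau_i=\prod_{j=i}^D2^{-(s_j+K_j)/\kappa}$. Keeping only the chosen arrays, we see that $X_{i,1}\geq\tau_i$. Put $\mu_{i,z}=(\E X_{i,z}^\kappa)^{1/\kappa}/\tau_i$. We claim that
\begin{equation}\label{moments}
\mu_{i,1}\leq4^{D+1-i},\qquad\mu_{i,0}\leq4^{D+1-i}\,2^{-\alpha K_i/\kappa}.
\end{equation}
For $i=D+1$ this holds by the choice of $R$. Assume it for $i+1$. Given an array $S_\lambda$ of layer $i$, Minkowski's inequality bounds the $L^\kappa$ norm of the value of its subtree by $\tau_{i+1}(\mu_{i+1,1}\|1_{S_\lambda}\|+\mu_{i+1,0})$. Note that $\alpha K_{i+1}\geq(1+2\alpha)K_i$. By \eqref{norms}, the unconditional $L^\kappa$ norm is at most $2\cdot4^{D-i}\tau_{i+1}2^{-K_i/\kappa}$ under $P_1$, and at most $2^{-2\alpha K_i/\kappa}$ times this number under $P_0$. Averaging the $\kappa$-th powers over the $2^{s_i}$ arrays gives
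\[
\mu_{i,0}\leq2\cdot4^{D-i}2^{-\alpha K_i/\kappa},\qquad\mu_{i,1}\leq2\cdot4^{D-i}+\mu_{i,0},
\]
which proves \eqref{moments}. In particular $\mu_{1,0}\to0$. Markov's inequality gives (a) with $\tau=m_-^{-1}\log\tau_1$.

In Case 2, an encoded one has $V\geq\tau:=-DK\log2/m_+$, because $\mathcal M_{m_+}\geq\max-\log2/m_+$ and $\mathcal M_{m_-}\geq\min$. By Chernoff's bound, an array with law $P_0$ has a fraction of ones above $2/K$ with probability at most $e^{-K^2/3}$. There are $2^{O(K^{5/4})}$ arrays, so with probability $1-o(1)$ this happens to none of them. Since $\mathcal M_{m_-}\leq\mathcal M_0$ and $\mathcal M_{m_+}\leq\max$, an encoded zero then has $V\leq-R(1-2/K)^D\leq\tau-10$.

(b) Let $\Gamma=e(2K^2+2)^w(4w^D)^w$. Since $D\leq w$, we have $\log\Gamma=O(K^{1/2}\log K)$, so $w^D\leq\Gamma\leq2^{s_i/10}$ for all $i$. We prove the claim with the constant $\Gamma$, by induction on $j$. For $j=1$ it was shown above. For $j>1$, the induction hypothesis and Lemma \ref{operations}(a) show that the composition of the layers $i+1,\dots,i+j-1$ is $(w^{j-1},1+\varepsilon)$-hidden in both directions, with $\varepsilon=2^{-s_{i+1}/2}$. In both cases $2|\mathcal I_i|\varepsilon\leq1$. Apply Lemma \ref{operations}(b) to the basic code of layer $i$. Diluting the outer code before or after the composition gives the same result, and the claim follows.
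\end{proof}

The next lemma shows that a diluted hidden code removes one level of a scheme. We first couple the encodings of all strings $z\in\{0,1\}^B$. Let $U=\{1,\dots,B\}\times\{0,1\}^s$. Its elements are \emph{cells}, and the cells with first coordinate $i$ form \emph{block} $i$. Draw independently arrays $Z_v\sim P_0$ and $Y_v\sim P_1$ for $v\in U$, and a uniform cell $v_i$ in each block. For $S\subset U$ let $Z^S$ be the configuration equal to $Y$ on $S$ and to $Z$ elsewhere. The \emph{random projection} is the map
\[
\Phi(z)=Z^{\{v_i:\,z_i=1\}} .
\]
For a fixed $z$, it encodes the bits of $z$ independently by the diluted code. For a fixed $\Phi$, each coordinate of $\Phi(z)$ depends on at most one bit of $z$.

For a function $\phi$ of bits, let $\mathrm{DT}(\phi)$ be the least number of adaptive queries to these bits that always suffices to compute it. We identify events with their indicators. We use H{\aa}stad's lemma \cite{Hastad} in the form given in \cite[Section 4.4]{ODonnell}: if each bit of a $W$-event is independently left free with probability $\delta\leq1/5$, and is otherwise fixed uniformly at random, then the restricted function has $\mathrm{DT}\geq j$ with probability at most $(5\delta W)^j$.

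\begin{lem}\label{switch}
Let $s$ exceed an absolute constant and put $H=2^{s/10}$. Suppose that $(P_0,P_1)$ is $(W,H)$-hidden, that $t$ is a positive integer, and that $W,t,\log_2|U|\leq H$. Then for every $W$-event $\phi$
\[
\mathbb P\big(\mathrm{DT}(\phi\circ\Phi)\geq t\big)\leq2^{-t}.
\]
\end{lem}

\begin{proof}
A \emph{state} is a pair $(I,O)$, where $I$ is a set of fewer than $t$ blocks and $O$ consists of at most one cell from each block in $I$. Let $U_I$ be the set of cells in the other blocks. If $\phi(Z^O)=0$, let $\mathcal F(I,O)$ be the family of minimal sets $S\subset U_I$ with $\phi(Z^{O\cup S})=1$. They have between $1$ and $W$ elements. Put $p=H^8$. Call $(Z,Y)$ \emph{good} if each such family has at most $p^j$ members of size $j$, for every $j$. In the first two steps we show that $(Z,Y)$ is good with probability at least $1-2^{-t-1}$.

\smallskip
\emph{Step 1.} We use the spread argument from the theory of sunflowers \cite{Rossman}, \cite{ALWZ}. Suppose that $\mathcal F(I,O)$ has more than $p^j$ members of size $j$. Take a maximal set $S_0$ contained in more than $p^{j-|S_0|}$ of them. Then $|S_0|<j$, so $\phi(Z^{O\cup S_0})=0$ by minimality. Let $\mathcal L$ consist of the sets $S\setminus S_0$, where $S$ runs over the members of size $j$ containing $S_0$. By maximality, any set $S_1$ lies in at most a fraction $p^{-|S_1|}$ of the members of $\mathcal L$.

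Select each cell independently with probability $\varepsilon=H^{-6}$, and let $X$ count the members of $\mathcal L$ all of whose cells are selected. Then
\[
\frac{\E X^2}{(\E X)^2}\leq\max_{S\in\mathcal L}\sum_{S_1\subset S}(p\varepsilon)^{-|S_1|}\leq(1+H^{-2})^W\leq2 .
\]
Hence $X>0$ with probability at least $1/2$. Put $O'=O\cup S_0$ and $U'=U_I\setminus S_0$, and call a subset of $U'$ \emph{successful} if it contains some $S$ with $\phi(Z^{O'\cup S})=1$. We have shown that $(Z,Y)$ belongs to the following event $\mathcal B(O',U')$: $\phi(Z^{O'})=0$, and an $\varepsilon$-random subset of $U'$ is successful with conditional probability at least $1/2$.

\smallskip
\emph{Step 2.} Fix $O'$ and $U'$, and let $L=4\lceil H^3\rceil$. Independently give each cell of $U'$ one of $L$ colours, each with probability $\varepsilon$, or no colour. Let $\mathcal E$ be the event that $\phi(Z^{O'})=0$ and at least $L/4$ colour classes are successful. On $\mathcal B(O',U')$ the conditional mean number of successful classes is at least $L/2$, so
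\[
\mathbb P(\mathcal B(O',U'))\leq3\,\mathbb P(\mathcal E).
\]

We now change the law at one cell $v\in U'$ at a time: each colour gets probability $H\varepsilon$, and $Y_v$ gets the law $P_0$. This does not decrease $\mathbb P(\mathcal E)$. Indeed, condition on everything except $Y_v$ and the colour of $v$. If $\mathcal E$ holds with $v$ uncoloured, it holds in any case. Otherwise it holds exactly when $v$ has some colour $l$ and $Y_v\in\phi_l$. Here $\phi_l$ is either empty, or is the union of the events $\{Y_v:\phi(Z^{O'\cup S\cup\{v\}})=1\}$ over the sets $S$ of other cells of colour $l$. Each $\phi_l$ is a $W$-event, so $\sum_l\varepsilon P_1(\phi_l)\leq\sum_lH\varepsilon P_0(\phi_l)$.

After all these changes we can write $(Z_v,Y_v)=(\xi_v^{e_v},\xi_v^{1-e_v})$ for $v\in U'$, with independent $\xi^0_v,\xi^1_v\sim P_0$ and fair bits $e_v$. Given the arrays $\xi$ and the arrays outside $U'$, the function $\phi(Z^{O'})$ is a $W$-event in the bits $e_v$. Leave free the bits of the coloured cells. On $\mathcal E$, the restricted function has a point at which each of $L/4$ disjoint sets of bits changes the value when flipped. This forces $\mathrm{DT}\geq L/4$. By H{\aa}stad's lemma,
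\[
\mathbb P(\mathcal E)\leq(5LH\varepsilon W)^{L/4}\leq(40/H)^{L/4}\leq2^{-H^3}.
\]
The pair $(O',U')$ is determined by $I$ and $O'$, so there are at most $(|U|+1)^{2t+W}\leq2^{3H(H+1)}$ such pairs. The union bound gives the claim about good $(Z,Y)$.

\smallskip
\emph{Step 3.} Fix a good $(Z,Y)$. We compute $\phi(\Phi(z))$ as follows. Let $I$ be the set of bits queried so far, and let $O=\{v_i:i\in I,\ z_i=1\}$.
\begin{itemize}
\item If $\phi(Z^O)=1$, take the first cylinder of $\phi$ which contains $Z^O$. If it reads no cell $v_i$ with $i\notin I$, return $1$. Otherwise query one such bit $z_i$.
\item If $\phi(Z^O)=0$, look for a member of $\mathcal F(I,O)$ contained in $\{v_1,\dots,v_B\}$. If there is none, return $0$. Otherwise query the bits of all its cells.
\end{itemize}
Any returned value is correct, because $\Phi(z)=Z^{O\cup S}$ for some $S\subset\{v_i:i\notin I\}$. So if $\mathrm{DT}(\phi\circ\Phi)\geq t$, some run makes at least $t$ queries. Stop it after the first round in which this happens, and record the cells and the answers of each round.

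The possible records depend on $(Z,Y)$ only. A round with $a$ cells can be chosen in at most $p^a$ ways. Counting also the sizes of the rounds and the answers, there are at most $(4p)^j$ records with $j$ cells. Each prescribes $j$ of the cells $v_i$, which has probability at most $2^{-sj}=H^{-10j}$. The total probability is at most $\sum_{j\geq t}(4/H^2)^j\leq2^{-t-1}$.
\end{proof}

\section{Main theorem}

\begin{thm}\label{main}
Let $\Lambda\subset\R$ be nonempty and compact. There are constants $c,C>0$, depending only on $\Lambda$, such that the following holds on the class $\mathcal P_N(\Lambda)$ for all $N\geq C$.
\begin{enumerate}[(i)]
\item If $\Lambda$ is a single point, there is a scheme of depth $1$, width at most $N^C$ and error $1/N$.
\item If $\Lambda$ has at least two points and is contained in $(0,\infty)$ or in $(-\infty,0)$, there is a scheme of depth at most $C\log N$, width at most $N^C$ and error $1/N$. Every scheme of depth $d$, width $q\geq N$ and error $1$ satisfies
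\[
(d+1)\log q\geq c(\log N)^2 .
\]
\item In all other cases there is a scheme of depth and width at most $N^C$ and error $1/N$. Every scheme of depth $d$, width $q\geq N$ and error $1$ satisfies
\[
(d+1)\log q\geq N^c .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} By Proposition \ref{totree} it suffices to find the value of a tree problem of height $\ell\leq\Pi$ within $1/(2N)$. We take for $q$ a sufficiently large power of $N$.

If $\Lambda=\{m\}$, then $e^{mV}=\E e^{mf}$ for $m\neq0$, and $V+3N^2=\E(f+3N^2)$ for $m=0$. This proves (i). For (iii), attach to each node $v$ a term which computes $e^{V(v)}$ from the terms of its children. The errors in $V$ add up to at most $(\ell+1)/q$.

For (ii) we may assume that $\Lambda\subset[m_-,m_+]\subset(0,\infty)$. We iterate Proposition \ref{iteration}, starting from the uniform measure $\nu^0$. Given $\nu^{r-1}$, attach to each node $v$ the term of depth $r$ which averages $F^{\nu^{r-1}}$ over the leaves below $v$, and let $E^r_v$ be its value. Define
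\[
\nu^r(a\,|\,v)=\Big(1-\frac1q\Big)\frac{E^r_{va}}{E^r_{v0}+E^r_{v1}}+\frac1{2q},\qquad a\in\{0,1\}.
\]
One value of $F^{\nu^r}$ requires $2\ell$ terms of depth $r$ and $\Pi$ terms of depth zero. Also $|\log F^{\nu^r}|\leq2m_-N^2+\ell\log q\leq q$, so these are admissible terms. Whatever the error factors are, the transition probabilities of $\nu^r$ are at least $e^{-4/q}$ times those of $(\nu^{r-1})'$. Hence
\[
\mathcal H(\hat\nu|\nu^r)\leq\vartheta\,\mathcal H(\hat\nu|\nu^{r-1})+\frac{4\ell}q,\qquad\text{and so}\qquad\mathcal H(\hat\nu|\nu^r)\leq\vartheta^r\ell+\frac{4\ell}{q(1-\vartheta)} .
\]
By Proposition \ref{iteration}, $|m_-V-\log E^{r+1}_\emptyset|\leq\mathcal H(\hat\nu|\nu^r)+1/q$. It suffices to take $r$ of order $\log N$.

\medskip
\emph{Lower bounds.} Replacing $\Lambda$ by $-\Lambda$ if necessary, we find $m_-<m_+$ in $\Lambda$ with $m_+>0$, where $m_->0$ in (ii) and $m_-\leq0$ in (iii). Take the random tree problem of Case 1 or Case 2, respectively. Let $K$ be the integer part of a small fixed power of $N$, so that Proposition \ref{toeq} turns this problem into an equation from $\mathcal P_N(\Lambda)$. On these equations the value of a term of depth zero depends on at most one leaf bit, and the output of the scheme is within $4$ of $V$. We use only these two facts.

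Let $j=\lfloor D/(d+1)\rfloor$. We will show that $q^{16}>w^j$. Since $q\geq w$, this implies
\[
17(d+1)\log q\geq D\log w .
\]
As $D$ is of order $\log K$ in Case 1 and $K^{1/4}$ in Case 2, both lower bounds follow. Suppose then that $W:=q^{16}\leq w^j$. In particular $j\geq1$ and $d<D\leq q$.

We first choose the error factors at random. Let $\mathcal G=\{e^{i/(4q)}:i\in\mathbb Z,\ |i|\leq4q^2+4\}$. For each term of positive depth and each $a\in\mathcal G$, perform $q^7$ independent \emph{tests}. A test draws independent standard exponential variables $e_\omega$, and succeeds if
\[
F(\omega)\geq2^qa\,e_\omega\quad\text{for some }\omega\in\{0,1\}^q .
\]
Here $F$ is computed from the values already given to the terms of smaller depth. Conditionally on these values, the probability of success is $1-\exp(-\E F/a)$. Give the term the largest value $a$ for which the frequency of success is at least $1-1/e$, or the value $\min\mathcal G$ if there is no such $a$.

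If $|\log(\E F/a)|\geq1/(4q)$, the probability of success differs from $1-1/e$ by at least a constant multiple of $1/q$. By Hoeffding's inequality, the chosen value is within a factor $e^{1/q}$ of $\E F$, except with probability $|\mathcal G|e^{-c'q^5}$, where $c'>0$ is absolute. Every term now takes at most $9q^2$ values, so a rule can reach at most $2^q(9q^2)^q\leq2^{q^2}$ terms. The whole scheme can therefore reach at most $2^{q^4}$ terms, and we disregard the others. It follows that, for any leaf bits, the chosen values are admissible with probability $1-o(1)$. By Proposition \ref{layers}(a), the event $\mathcal A$ that the output exceeds $\tau-5$ satisfies
\begin{equation}\label{separate}
\mathbb P(\mathcal A\,|\,\text{encoded bit }1)=1-o(1),\qquad\mathbb P(\mathcal A\,|\,\text{encoded bit }0)=o(1).
\end{equation}

Now fix the exponential variables. Divide the layers into $d+1$ consecutive groups of at least $j$ layers each. By Proposition \ref{layers}(b), each group is a dilution of a code satisfying the assumptions of Lemma \ref{switch}, with our $W$ and with $t=q^5$. Realize the lowest $d$ groups by independent random projections $\Phi_1,\dots,\Phi_d$, numbered from the leaves. The leaf bits are then $\Phi_1\circ\dots\circ\Phi_d(z)$, where $z$ is the array produced by the top group.

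We claim that, with probability $1-o(1)$, for every $r\leq d$ the value of every term of depth at most $r$, composed with $\Phi_1\circ\dots\circ\Phi_r$, has $\mathrm{DT}\leq q^{15}$. This is clear for $r=0$, and a projection never increases $\mathrm{DT}$. Suppose that it holds for $r-1$, and consider a term of depth $r$. After composition with $\Phi_1\circ\dots\circ\Phi_{r-1}$, each $F(\omega)$ has $\mathrm{DT}\leq q^{16}$. So each test is a $W$-event, and this event is independent of $\Phi_r$. By Lemma \ref{switch}, its composition with $\Phi_r$ has $\mathrm{DT}<q^5$, except with probability $2^{-q^5}$. The value of the term is a function of at most $q^{10}$ tests, and there are at most $q^{10}2^{q^4}$ tests altogether. This proves the claim.

When the claim holds, the output is a function of $z$ with $\mathrm{DT}\leq q^{16}$, so $\mathcal A$ is a $W$-event in $z$. Lemma \ref{operations}(a), applied to the top group, gives
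\[
\mathbb P(\mathcal A\,|\,\text{encoded bit }1)\leq2\,\mathbb P(\mathcal A\,|\,\text{encoded bit }0)+o(1).
\]
This contradicts \eqref{separate}.
\end{proof}

\section{Extensions}

The optimal portfolio is an affine function of $D_xG/G$, so it is natural to ask for this vector in place of the value.

\begin{thm}
Theorem \ref{main} remains true if the schemes are required to approximate $D_xG(0,0)/G(0,0)$ in the Euclidean norm.
\end{thm}

\begin{proof}
The classes $\mathcal P_N(\Lambda)$ increase with $N$ and are invariant under translations in $x$. The upper bounds thus follow from Lemma \ref{apriori} by taking difference quotients.

For the lower bounds, add to \eqref{hard} a coordinate $x_0$ with $\Sigma_{00}=\eta$ and $M_{00}=m_1\eta$, and replace $g(x)$ by $\psi(x_0)g(x)$. Let $e_0$ be the corresponding unit vector. The proof of Proposition \ref{toeq} gives $|u(e_0,0)-V|\leq1/2$ and $|u(0,0)|\leq1/4$. By Lemma \ref{apriori}, a Riemann sum of $\partial_0u$ over $\Pi$ points approximates $u(e_0,0)-u(0,0)$ within $1/4$. A scheme with error $1$ for the gradient therefore yields a scheme of the same depth and of width $\Pi q$ which finds $V$ within $2$. The proof of Theorem \ref{main} applies to it.
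\end{proof}

In the class $\mathcal P_N(\Lambda)$ all bounds grow together. For the lower estimates it is enough to let the dimension and the horizon grow.

\begin{thm}
The lower bounds of Theorem \ref{main} hold on the class of smooth equations with $n,T\leq N$ in which $\Sigma=\Id$, $M$ is a constant diagonal matrix with diagonal entries in $\Lambda$, $\beta\equiv1$, $b(x,t)=B(t)x$ with $\|B(t)\|\leq1$, and $|h|,|D_xh|\leq1$.
\end{thm}

\begin{proof}
Let $u$ solve the equation with coefficients \eqref{hard}, and let $\sigma=\Sigma^{1/2}$. The function
\[
\tilde u(x,t)=u\big(L^{-1/2}\sigma(t/L)x,\,t/L\big)
\]
solves \eqref{eq} on $[0,LT]$ with diffusion matrix $\Id$, with $M=\diag(m_i)$, with $B(t)=-L^{-1}(\sigma^{-1}\sigma')(t/L)$, and with the potential $L^{-1}h(L^{-1/2}\sigma(t/L)x,t/L)$. The required bounds hold for some $L$ polynomial in $nR$. We have $\tilde u(0,0)=u(0,0)$, and each value of the coefficients still depends on at most one leaf.
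\end{proof}

\begin{xrem}
The lower bounds of Theorem \ref{main} also hold for \eqref{intro} with any fixed $\theta>0$ and $k\neq1$, with constants depending on $\theta$ and $k$. In \eqref{eq} there appears the additional term $\theta(1-k)e^{(k-1)u}$, which is nonincreasing in $u$. In \eqref{hard} take a constant $\beta$ such that $(k-1)\log\beta$ is negative and of sufficiently large polynomial size. On the solution for $\theta=0$ this term is then at most $1/T$ in absolute value. By comparison it changes $u$ by at most $1$.
\end{xrem}

Finally, in the third case the difficulty persists when the coefficients are given by explicit programs, because the equation contains games against nature in the sense of Papadimitriou \cite{Papadimitriou}.

\begin{thm}
Let $m_-\leq0<m_+$ be rational. It is PSPACE-hard to approximate $\log G(0,0)$ within $1$ for equations in $\mathcal P_N(\{m_-,m_+\})$, where $N$ is given in unary and the coefficients are given by polynomial time programs.
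\end{thm}

\begin{proof}
Every language in PSPACE has a public coin interactive proof which accepts members with probability $1$ and nonmembers with probability at most $1/2$ (see \cite{Shamir}, \cite{Shen}). Let its transcripts have $n$ bits. Give the exponent $m_+$ to the bits of the prover and $m_-$ to the coins. Put $f=0$ on accepted transcripts and $f=-R$ on the others. As in Case 2 of Proposition \ref{layers}, $V\geq-n\log2/m_+$ for members and $V\leq-R/2$ for nonmembers. Take $R=2n/m_++10$ and apply Proposition \ref{toeq}, with $\chi$ and $\psi$ computable in polynomial time.
\end{proof}

\end{document}
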